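# Consistency of Nonparametric Bellman Mappings: A Short Proof by the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the consistency theorem of Akiyama, Vu, and Slavakis for nonparametric Bellman mappings in reproducing kernel Hilbert spaces (RKHSs). The known proof imports the convergence of an empirical conditional-embedding operator in Hilbert–Schmidt norm. Here, convergence is checked at one Q-function at a time, and the hypotheses of the theorem reduce this check to the scalar law of large numbers. The conclusion improves to almost sure convergence, and two hypotheses turn out to be unnecessary. The proof also reveals that the original hypotheses are very restrictive, so it is extended to weaker ones which allow RKHSs of any dimension. Short proofs of two related performance bounds are included.

## I. Introduction

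### A. Motivation: Fixed points of sampled Bellman mappings

In reinforcement learning (RL), the long-term loss of an agent is described by a Q-function, and the Q-functions of interest are fixed points of Bellman mappings (B-Maps) [2]. The classical B-Maps contain a conditional expectation, which an agent without a model of its environment cannot evaluate. Akiyama, Vu, and Slavakis [1] replace it by a kernel regression estimate and obtain B-Maps which act on an RKHS. Their main guarantee [1, Thm. 4] states that the sampled and the classical B-Maps are contractions in the RKHS norm, and that the fixed points of the former converge in probability to those of the latter.

The proof in [1] combines a Lipschitz bound [1, Thm. 2] with a theorem of Song, Gretton, and Guestrin [3, Thm. 1], by which an entire regression operator converges in Hilbert–Schmidt norm. That theorem carries the statistical work, and it brings along a smoothness hypothesis and a rate condition on the regularization. Yet, to compare two fixed points, the operator needs to be evaluated at only one function.

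### B. Contributions

**(C1)** Theorem 3 establishes [1, Thm. 4] under the same assumptions, with almost sure (a.s.) convergence. Its complete proof, including the Lipschitz bound, occupies Appendices A–C. The only results invoked are Banach's fixed-point theorem and the strong law of large numbers for real random variables.

**(C2)** The key observation (Lemma 4) is that the assumptions force the RKHS to be finite dimensional, apart from a trivial case. The regression operator is then a matrix built from sample means. Theorem 5 extends the argument to less restrictive assumptions.

**(C3)** As a supplement, Section III derives the performance bounds [1, Thms. 6 and 8] in a few lines each. The first gains a smaller constant, and the second is proved with two conditions made explicit.

## II. Nonparametric Bellman Mappings in RKHSs

### A. Notation and preliminaries

Let $\mathfrak S$ and $\mathfrak A$ be the state and action spaces, write $\mathbf z=(\mathbf s,a)$, and let $\mathcal M$ be the set of stationary policies $\mu\colon\mathfrak S\to\mathfrak A$. Let $\mathcal H$ be an RKHS on $\mathfrak S\times\mathfrak A$ with kernel $\kappa$ and feature mapping $\varphi(\mathbf z):=\kappa(\mathbf z,\cdot)$, so that $Q(\mathbf z)=\langle Q\mid\varphi(\mathbf z)\rangle$ for $Q\in\mathcal H$. A row $[h_1,\ldots,h_N]$ of elements of $\mathcal H$ is viewed as an operator $\mathbb R^N\to\mathcal H$. The symbol $\intercal$ denotes adjoints, and $\|\cdot\|$ denotes the Hilbert, Euclidean, or operator norm. As in [1], measurability is assumed throughout.

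Fix a one-step loss $g\in\mathcal H$ and a discount factor $\alpha>0$; for $\alpha=0$, all mappings below equal $g$. With $\mathbf s'$ denoting the state which follows $\mathbf z$, the classical B-Maps are

$$
(T_\mu^\diamond Q)(\mathbf z):=g(\mathbf z)+\alpha\,\mathbb E\{Q(\mathbf s',\mu(\mathbf s'))\mid\mathbf z\},\tag{1a}
$$

$$
(T^\diamond Q)(\mathbf z):=g(\mathbf z)+\alpha\,\mathbb E\{\inf\nolimits_{a\in\mathfrak A}Q(\mathbf s',a)\mid\mathbf z\}.\tag{1b}
$$

Given states $\mathbf s_1',\ldots,\mathbf s_N'$ and a row $\Psi=[\psi_1,\ldots,\psi_N]$, let $\Phi'_\mu:=[\varphi(\mathbf s_i',\mu(\mathbf s_i'))]_{i=1}^N$. The B-Maps of [1] are

$$
T_\mu(Q):=g+\alpha\Psi\Phi_\mu'^{\intercal}Q,\qquad
T(Q):=g+\alpha\sum\nolimits_{i=1}^N\Big[\inf_{a\in\mathfrak A}Q(\mathbf s_i',a)\Big]\psi_i,\tag{2}
$$

where the infima are assumed finite. If a policy $\mu_Q$ minimizes $Q(\mathbf s,\cdot)$ at every state $\mathbf s$, then

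$$
T^\diamond(Q)=T^\diamond_{\mu_Q}(Q),\qquad T(Q)=T_{\mu_Q}(Q).\tag{3}
$$

For a random transition $(\mathbf z,\mathbf s')$, define the covariance operators by requiring, for all $h,Q\in\mathcal H$,

$$
\langle h\mid\Sigma_{zz}Q\rangle=\mathbb E\{h(\mathbf z)Q(\mathbf z)\},\qquad
\langle h\mid\Sigma^\mu_{s'z}Q\rangle=\mathbb E\{h(\mathbf z)Q(\mathbf s',\mu(\mathbf s'))\}.\tag{4}
$$

Set also $\sigma_{\min}(\Sigma_{zz}):=\inf_{\|h\|=1}\langle h\mid\Sigma_{zz}h\rangle$.

To call the mappings (1) contractions in $\mathcal H$ presupposes that they take $\mathcal H$ into itself, and [1] takes this for granted. If the conditional expectation in (1a) is a function $f\in\mathcal H$, then conditioning on $\mathbf z$ in (4) gives $\Sigma^\mu_{s'z}Q=\Sigma_{zz}f$. Hence, for injective $\Sigma_{zz}$,

$$
T_\mu^\diamond(Q)=g+\alpha\Sigma^\mu_{s'|z}Q,\qquad \Sigma^\mu_{s'|z}:=\Sigma_{zz}^{-1}\Sigma^\mu_{s'z}.\tag{5}
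$$

As in [1, App. C], the classical B-Maps enter the proof only through (3) and (5). If the conditional expectations leave $\mathcal H$, Theorem 3 therefore remains true for the mappings defined by these two formulas.

### B. Prior art

Formula (5) comes from the theory of conditional embeddings [4], [5], whose empirical version is analyzed in [3] and, with sharper rates, in [6]. Before [1], such embeddings were used in [7] to build B-Maps in the supremum norm.

Several ideas used below are classical. Pointwise convergence of contractions with a common constant implies convergence of their fixed points [8], [9], and the two triangle inequalities which show this appear also in [1]. Applying the law of large numbers to the entries of a matrix is the usual route to the consistency of least-squares temporal-difference learning [10]. It is also known that an injective compact covariance operator has closed range only in finite dimension; see, e.g., [11]. Lemma 4, which needs no compactness, appears to be new. Appendix D uses the regression identity of Smale and Zhou [12], and Appendix F follows the standard mean-square analysis of adaptive filters [13].

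### C. Lipschitz continuity and consistency

**Theorem 1. (Lipschitz continuity [1, Thm. 2])** Both mappings in (2) are Lipschitz continuous with constant

$$
\beta:=\alpha\,\|\Psi\|\,\sup\nolimits_{\mu\in\mathcal M}\|\Phi'_\mu\|.
$$

*Proof:* See Appendix A.

This is the constant of [1], where it is written via the kernel matrices $\Psi^\intercal\Psi$ and $\Phi_\mu'^\intercal\Phi_\mu'$. The hypotheses of [1, Thm. 4] are the following.

**Assumptions 2.**

- **(i)** $\mathcal H$ is separable. For any policy $\mu$, (4) defines bounded operators, $\sigma_{\min}(\Sigma_{zz})>0$, and $\Sigma_{zz}^{-3/2}\Sigma^\mu_{s'z}$ is Hilbert–Schmidt.
- **(ii)** The samples $(\mathbf z_i,\mathbf s_i')$, $i\ge1$, are independent copies of $(\mathbf z,\mathbf s')$.
- **(iii)** $\Psi=\Phi(\Phi^\intercal\Phi+N\sigma_N\mathbf I_N)^{-1}$, where $\Phi:=[\varphi(\mathbf z_i)]_{i=1}^N$ and $\sigma_N>0$.
- **(iv)** $\sigma_N\to0$ and $N\sigma_N^3\to\infty$.
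- **(v)** The infima in (1b) and (2) are attained, so that $\mu_Q$ exists for each $Q\in\mathcal H$.
- **(vi)** For some $\beta_\infty\in(0,1)$, a.s., $\beta=\beta(N)\le\beta_\infty$ for all $N$.

Item (i) concerns an arbitrary policy, as it does in the proof in [1], where it is applied to the policies $\mu_Q$. Item (iii) can be rewritten as

$$
\Psi=\tfrac1N(C_N+\sigma_N\mathrm{Id})^{-1}\Phi,\qquad C_N:=\tfrac1N\Phi\Phi^\intercal.\tag{6}
$$

**Theorem 3. (Consistency of fixed points)** Under Assumptions 2, the mappings $T_\mu^\diamond,T^\diamond$ and, a.s., $T_\mu,T$ are $\beta_\infty$-contractions in $\mathcal H$. Their respective unique fixed points $Q_\mu^\diamond,Q_*^\diamond,Q_\mu(N),Q_*(N)$ satisfy

$$
\|Q_\mu(N)-Q_\mu^\diamond\|\to0,\qquad\|Q_*(N)-Q_*^\diamond\|\to0
$$

a.s., and hence in probability. Neither the Hilbert–Schmidt condition nor $N\sigma_N^3\to\infty$ is needed.

*Proof:* See Appendix C.

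The proof rests on $\dim\mathcal H<\infty$. For bounded kernels, and more generally if $\mathbb E\{\kappa(\mathbf z,\mathbf z)\}<\infty$, this takes one line: for orthonormal $e_1,\ldots,e_d$, Bessel's inequality gives

$$
d\,\sigma_{\min}(\Sigma_{zz})\le\sum\nolimits_{j=1}^d\mathbb E\{e_j(\mathbf z)^2\}\le\mathbb E\{\kappa(\mathbf z,\mathbf z)\}.
$$

Assumptions 2 contain no such moment condition, but item (vi) makes up for it.

**Lemma 4. (Dimension)** Under Assumptions 2, if $\varphi(\mathbf s',\mu(\mathbf s'))\neq0$ with positive probability for some policy $\mu$, then $\dim\mathcal H\le1$.

*Proof:* See Appendix B.

Thus, Assumptions 2 are very restrictive, because (vi) must hold even for the most unbalanced samples. The argument for Theorem 3 does not depend on this defect, as the next result shows.

**Theorem 5. (Weaker assumptions)** Let $\mathcal H$ be separable, let the operators (4) be bounded with $\Sigma_{zz}$ injective, let $\sigma_N\to0$, and presume Assumptions 2(ii), (iii), (v). Let $(F_N,F)$ be either $(T_\mu,T_\mu^\diamond)$ or $(T,T^\diamond)$. Suppose that, for some $\beta_\infty\in(0,1)$, a.s., $F_N$ is a $\beta_\infty$-contraction for all sufficiently large $N$. Then $F$ is a $\beta_\infty$-contraction, and the fixed point of $F_N$ converges to that of $F$, in each of the following cases:

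- **(i)** a.s., if $\dim\mathcal H<\infty$;
- **(ii)** in probability, in any dimension, if $\kappa$ is bounded, $N\sigma_N^2\to\infty$, and the classical B-Map $F$ of (1) takes $\mathcal H$ into itself.

*Proof:* See Appendix D.

In case (i) with $\kappa(\mathbf z,\mathbf z)\le B_\kappa$, one has $\|\Psi\|^2\le1/(N\sigma_{\min}(C_N))$ and $\|\Phi_\mu'\|^2\le NB_\kappa$. The contraction hypothesis thus holds, in every finite dimension, whenever $\alpha^2B_\kappa<\sigma_{\min}(\Sigma_{zz})$.

## III. Performance Analysis

This section is not needed for Theorem 3. The policy-iteration algorithm of [1] generates estimates $(Q_n)_n$ and policies $(\mu_n)_n$. Let $Q_{\mu_n}$ be the fixed point of the sampled B-Map used at iteration $n$.

**Theorem 6. (Pathwise bound)** Let $T^\diamond$ and all $T^\diamond_{\mu_n}$ be $\beta_\infty$-contractions. Suppose that, at some index $n$,

$$
\|Q_n-Q_{\mu_n}\|\le\Delta_0,\qquad\|Q_{\mu_n}-Q^\diamond_{\mu_n}\|\le\epsilon,
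$$

$$
\|T^\diamond_{\mu_{n+1}}(Q_n)-T^\diamond(Q_n)\|\le\Delta_1,\qquad\|(T^\diamond_{\mu_{n+1}}-\mathrm{Id})(Q^\diamond_{\mu_n})\|\le\Delta_2.
$$

Then

$$
\|Q_n-Q_*^\diamond\|\le\frac{(1+\beta_\infty)(\Delta_0+\epsilon)+\Delta_1+\Delta_2}{1-\beta_\infty}.
$$

*Proof:* See Appendix E.

In the setting of [1, Thm. 6], these hypotheses hold for all sufficiently large $n$. The conclusion there bounds the upper limit by the same expression, with the larger $\Delta_2/(1-\beta_\infty)$ in place of $\Delta_2$.

Next, let $\hat\Sigma_n$ be the operator $\Psi\Phi_\mu'^\intercal$ formed at iteration $n$, let $\mathbf z_{n-1}$ now denote the latest state-action pair of the agent, and set

$$
h_n:=(\mathrm{Id}-\alpha\hat\Sigma_n)^\intercal\varphi(\mathbf z_{n-1}),\qquad
\xi_n:=(\hat\Sigma_n-\Sigma^\mu_{s'|z})^\intercal\varphi(\mathbf z_{n-1}).
$$

**Assumptions 7.** For some $n_0$ and all $n\ge n_0$:

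- **(i)** $\mu_n=\mu$ for a fixed policy $\mu$, and the mapping (5) is a contraction.
- **(ii)** $Q_{n+1}=Q_n-\eta[\langle Q_n\mid h_n\rangle-g(\mathbf z_{n-1})]h_n$, with step size $\eta>0$.
- **(iii)** $\kappa$ is bounded by $B_\kappa$, the moments $\mathbb E\{\|\xi_n\|^4\}$ are uniformly bounded, and $\mathbb E\{\langle Q\mid h_n\rangle^2\}\ge\nu\|Q\|^2$ for a fixed $\nu>0$ and all $Q\in\mathcal H$.
- **(iv)** $(\mathbf z_{n-1},\xi_n)$ is independent of $Q_n$, and $\mathbb E\{\|Q_{n_0}\|^2\}<\infty$.

Items (i)–(iii) follow from [1, Assumptions 7]. Item (iv) is what the mean-square analysis invoked in [1] requires. There, the independence is listed with the index shifted by one, and the finite second moment is tacit.

**Theorem 8. (Mean-square bound)** Under Assumptions 7, there exist $\Delta_4,\Delta_5>0$ such that, for all sufficiently small $\eta$ and any fixed point $Q_*^\diamond$ of $T^\diamond$,

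$$
\limsup_{n\to\infty}\mathbb E\{\|Q_n-Q_*^\diamond\|^2\}\le\Delta_4\eta+\Delta_5\limsup_{n\to\infty}\mathbb E\{\|\hat\Sigma_n-\Sigma^\mu_{s'|z}\|^2\}+2\|Q_\mu^\diamond-Q_*^\diamond\|^2.
$$

*Proof:* See Appendix F.

## IV. Conclusions

The consistency theorem of [1] was derived from the scalar law of large numbers, with no appeal to the convergence theory of conditional embeddings. The proof showed that a bound on $\beta(N)$ for all samples is too strong an assumption, and that eventual contraction of the sampled B-Maps can replace it. Useful conditions which guarantee such contraction in infinite dimension are not addressed here.

# Appendices

## Appendix A: Proof of Theorem 1

Let $D:=Q_1-Q_2$ and $d_i:=\sup_{a\in\mathfrak A}|D(\mathbf s_i',a)|$. For either mapping in (2), the difference of the images of $Q_1$ and $Q_2$ has the form $\alpha\Psi\mathbf c$ with $|c_i|\le d_i$. A policy may choose its actions freely at distinct states, and equal states contribute equal terms. Therefore,

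$$
\|\mathbf c\|^2\le\sum\nolimits_i d_i^2=\sup_{\mu}\sum\nolimits_i D(\mathbf s_i',\mu(\mathbf s_i'))^2=\sup_\mu\|\Phi_\mu'^\intercal D\|^2\le\sup_\mu\|\Phi_\mu'\|^2\,\|D\|^2,
$$

and so $\|\alpha\Psi\mathbf c\|\le\beta\|D\|$. ∎

## Appendix B: Proof of Lemma 4

Let $S\subset\mathcal H\times\mathcal H$ be the support of the law of $(\varphi(\mathbf z),\varphi(\mathbf s',\mu(\mathbf s')))$. It has probability one, since $\mathcal H$ is separable. For fixed $N$, the quantity $\alpha\|\Psi\|\|\Phi_\mu'\|$ is a continuous function of the $N$ sampled pairs, whose joint law has support $S^N$. Hence, by Assumption 2(vi),

$$
\alpha\|\Psi\|\,\|\Phi_\mu'\|\le1\quad\text{for every choice of }N\text{ pairs from }S,\tag{7}
$$

with repetitions allowed.

Suppose that $\dim\mathcal H\ge2$, and pick $(u,u')\in S$ with $u'\ne0$. There is a pair $(v,v')\in S$ with $v\notin\operatorname{span}\{u\}$. Otherwise, a nonzero function orthogonal to $u$ would vanish at $\mathbf z$ a.s., contradicting $\sigma_{\min}(\Sigma_{zz})>0$. Let $h$ be a unit vector in $\operatorname{span}\{u,v\}$ orthogonal to $u$.

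Take $mk$ copies of $(u,u')$ and $k$ copies of $(v,v')$, so that $N=(m+1)k$. Then $\|\Phi_\mu'\|\ge\sqrt{mk}\,\|u'\|$ and $\|\Phi^\intercal h\|\le\sqrt k\,\|v\|$, and (7) yields

$$
\|\Psi\Phi^\intercal h\|\le\frac{\|v\|}{\alpha\sqrt m\,\|u'\|}.
$$

Fix $m$ so large that the right-hand side is less than one. The operator $C_N=(m\,uu^\intercal+vv^\intercal)/(m+1)$ does not depend on $k$ and is invertible on $\operatorname{span}\{u,v\}$. By (6) and $\sigma_N\to0$,

$$
\Psi\Phi^\intercal h=(C_N+\sigma_N\mathrm{Id})^{-1}C_Nh\to h\qquad(k\to\infty),
$$

which contradicts $\|h\|=1$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: Convergence at one Q-function.* Fix $\mu$ and $Q$. The claim is that $T_\mu(Q)\to T_\mu^\diamond(Q)$ a.s. If $\varphi(\mathbf s',\mu(\mathbf s'))=0$ a.s., both sides equal $g$. Otherwise, $\dim\mathcal H<\infty$ by Lemma 4. With $y_i:=Q(\mathbf s_i',\mu(\mathbf s_i'))$, formula (6) gives

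$$
T_\mu(Q)=g+\alpha(C_N+\sigma_N\mathrm{Id})^{-1}\,\tfrac1N\sum\nolimits_{i=1}^Ny_i\varphi(\mathbf z_i).\tag{8}
$$

In an orthonormal basis $(e_j)_j$, the entries of $C_N$ are the sample means of $e_j(\mathbf z_i)e_k(\mathbf z_i)$, and those of the last average are the sample means of $y_ie_j(\mathbf z_i)$. These variables are integrable by (4). The strong law of large numbers shows that, a.s., $C_N\to\Sigma_{zz}$ and the last average tends to $\Sigma^\mu_{s'z}Q$. Since $\Sigma_{zz}$ is invertible and $\sigma_N\to0$, (8) converges to (5).

*Step 2: Fixed points.* Let $(F_N,F)$ be either $(T_\mu,T_\mu^\diamond)$ or $(T,T^\diamond)$. The policy $\mu_Q$ does not depend on the samples, so Step 1 and (3) give, for each $Q$,

$$
\delta_N(Q):=\|F_N(Q)-F(Q)\|\to0\quad\text{a.s.}
$$

By Theorem 1 and Assumption 2(vi), $F_N$ is a.s. a $\beta_\infty$-contraction. Thus,

$$
\|F(Q_1)-F(Q_2)\|\le\beta_\infty\|Q_1-Q_2\|+\delta_N(Q_1)+\delta_N(Q_2),\tag{9}
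$$

and letting $N\to\infty$ shows that $F$ is a $\beta_\infty$-contraction. By Banach's theorem, $F_N$ and $F$ have unique fixed points $Q(N)$ and $Q^\diamond$. Finally,

$$
\|Q(N)-Q^\diamond\|=\|F_N(Q(N))-F(Q^\diamond)\|\le\beta_\infty\|Q(N)-Q^\diamond\|+\delta_N(Q^\diamond),\tag{10}
$$

so that $\|Q(N)-Q^\diamond\|\le\delta_N(Q^\diamond)/(1-\beta_\infty)\to0$ a.s. ∎

## Appendix D: Proof of Theorem 5

In case (i), Appendix C applies for all sufficiently large $N$, with no need for Lemma 4.

In case (ii), only Step 1 changes. Fix $Q$, and take $\mu=\mu_Q$ if $F=T^\diamond$. Write $T_\mu^\diamond(Q)=g+\alpha f$ with $f\in\mathcal H$, and let $f_N:=(\Sigma_{zz}+\sigma_N\mathrm{Id})^{-1}\Sigma_{zz}f$. By the spectral theorem and the injectivity of $\Sigma_{zz}$, $f_N\to f$. By (8),

$$
T_\mu(Q)-g-\alpha f_N=\alpha(C_N+\sigma_N\mathrm{Id})^{-1}\,\tfrac1N\sum\nolimits_{i=1}^N\big[(y_i-f_N(\mathbf z_i))\varphi(\mathbf z_i)-\sigma_Nf_N\big].
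$$

The summands are independent and bounded uniformly in $N$, and their mean is $\Sigma_{zz}f-(\Sigma_{zz}+\sigma_N\mathrm{Id})f_N=0$. The inverse has norm at most $1/\sigma_N$. The right-hand side thus has mean squared norm $O(1/(N\sigma_N^2))$, and $\delta_N(Q)\to0$ in probability. Inequalities (9) and (10) hold with probability tending to one, and the claims follow. ∎

## Appendix E: Proof of Theorem 6

The mapping $\mathrm{Id}-T^\diamond_{\mu_{n+1}}$ is $(1+\beta_\infty)$-Lipschitz continuous, and $\|Q_n-Q^\diamond_{\mu_n}\|\le\Delta_0+\epsilon$. Hence,

$$
\|Q_n-T^\diamond(Q_n)\|\le\|Q_n-T^\diamond_{\mu_{n+1}}(Q_n)\|+\Delta_1\le(1+\beta_\infty)(\Delta_0+\epsilon)+\Delta_2+\Delta_1.
$$

Combine this with $\|Q_n-Q_*^\diamond\|\le\|Q_n-T^\diamond(Q_n)\|+\beta_\infty\|Q_n-Q_*^\diamond\|$. ∎

## Appendix F: Proof of Theorem 8

Let $q_n:=Q_n-Q_\mu^\diamond$, $x_n:=\langle q_n\mid h_n\rangle$, and $r_n:=\alpha\langle Q_\mu^\diamond\mid\xi_n\rangle$. Observe that

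$$
h_n=(\mathrm{Id}-\alpha\Sigma^\mu_{s'|z})^\intercal\varphi(\mathbf z_{n-1})-\alpha\xi_n.
$$

Thus, $h_n$ is independent of $q_n$, and both $M:=\sup_{n\ge n_0}\mathbb E\{\|h_n\|^4\}$ and $M':=\sup_{n\ge n_0}\mathbb E\{r_n^2\|h_n\|^2\}$ are finite. Since $(\mathrm{Id}-\alpha\Sigma^\mu_{s'|z})Q_\mu^\diamond=g$, the update reads $q_{n+1}=q_n-\eta(x_n-r_n)h_n$. Squaring and using $2x_nr_n\le x_n^2+r_n^2$ gives

$$
\|q_{n+1}\|^2\le\|q_n\|^2-\eta x_n^2+\eta r_n^2+2\eta^2\big(\|q_n\|^2\|h_n\|^4+r_n^2\|h_n\|^2\big).
$$

For $\eta\le\min\{\nu/(4M),1/\nu\}$, taking expectations yields

$$
\mathbb E\{\|q_{n+1}\|^2\}\le(1-\eta\nu/2)\,\mathbb E\{\|q_n\|^2\}+\eta\,\mathbb E\{r_n^2\}+2\eta^2M'.
$$

Consequently, $\limsup_n\mathbb E\{\|q_n\|^2\}\le(2/\nu)\big(2\eta M'+\limsup_n\mathbb E\{r_n^2\}\big)$. The claim follows from $r_n^2\le\alpha^2B_\kappa\|Q_\mu^\diamond\|^2\|\hat\Sigma_n-\Sigma^\mu_{s'|z}\|^2$ and $\|Q_n-Q_*^\diamond\|^2\le2\|q_n\|^2+2\|Q_\mu^\diamond-Q_*^\diamond\|^2$. ∎
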